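\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\diam}{\operatorname{diam}}

\title{The Residual Bottleneck:\\ A Majorizing-Measure Theorem for Learning from Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trained on noisy feedback absorbs signal about the underlying values and a residual about the noise. We determine how much residual information a given accuracy requires. Policies form an arbitrary totally bounded metric space, reports are Lipschitz scores, and $n$ is the number of reports discounted for channel noise. Among learners that absorb at most $\rho$ nats of noise, the minimax regret is, up to universal constants,
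\[
\inf_T\Big\{r(T)+\frac{\gamma_2(T)}{\sqrt n}+\frac{\gamma_{1,2/3}(T)}{\sqrt{n\rho}}\Big\}.
\]
Here $T$ ranges over finite sets of policies, $r(T)$ is the covering radius, and $\gamma_2,\gamma_{1,2/3}$ are Talagrand's chaining functionals. The lower bound holds even for conditional mutual information, and a hierarchical Gibbs posterior attains it. Consequences include that the noise absorbed by a rate-optimal learner can be bounded, must grow polynomially, or must grow linearly in $n$, according to the geometry; that $\gamma_{1,2/3}$ determines the best guarantee a square-root PAC--Bayes bound can certify; and that the same formula gives the optimal rate of Lipschitz learning under concentrated differential privacy.
\end{abstract}

\section{Introduction}

Training on human preferences improves language models, but prolonged optimization also teaches them the defects of the feedback \citep{gao,sharma}. \citet{cao} proposed an information-theoretic account. Values pass through a noisy cascade $U\to H\to Y$, and the risk lies between a Fano floor and a PAC--Bayes ceiling. The information in the learned policy splits into signal about $U$ and a residual about the channel. That account leaves two matters open. The floor and the ceiling are not shown to meet. The residual is bounded by assumption, and the claim that strong optimization must increase it is argued informally. How much noise must a learner absorb in order to be accurate?

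This question is also basic to information-theoretic learning theory. The residual is the quantity that bounds the generalization gap in \citet{russo} and \citet{xu}, and it is the smallest expected KL term that any PAC--Bayes prior can give. Its necessary size is known for particular problems, notably convex optimization on the Euclidean ball \citep{livni,attias}. We know of no earlier characterization that covers all geometries.

We let the policies form any totally bounded metric space. Each of $m$ reports is a noisy Lipschitz score on that space, and $n$ is the effective number of reports. For binary verdicts sent through a symmetric channel of capacity $C_{\rm art}$, we have $n\asymp mC_{\rm art}$. The learned policy may carry $B$ nats of signal and $\rho$ nats of residual.

Our main result determines the least worst-case regret $\mathcal E(m,B,\rho)$. Put
\begin{equation}\label{eq:phi}
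\Phi(n,\rho)\triangleq\inf_{T\text{ finite}}\Big\{r(T)+\frac{\gamma_2(T)}{\sqrt n}+\frac{\gamma_{1,2/3}(T)}{\sqrt{n\rho}}\Big\},
\end{equation}
and let $\mathsf e(B)$ be the least covering radius of $e^B$ policies. The lower bound (Sec.~\ref{sec:lower}) and the upper bound (Sec.~\ref{sec:upper}) give
\[
\mathsf e(2B+2)+\Phi(n,\rho)\ \lesssim\ \mathcal E(m,B,\rho)\ \lesssim\ \mathsf e(B)+\Phi(n,\rho).
\]
The constants are universal, and no regularity of the space is assumed. The term $\mathsf e$ is the Fano wall, and $\gamma_2$ is the statistical complexity familiar from the majorizing measure theorem. The new content is the last term of \eqref{eq:phi}, the cost of declining to fit noise.

Three implications follow (Sec.~\ref{sec:implications}). If the metric entropy at scale $\delta$ is of order $\delta^{-p}$, the minimax rate requires a residual of order $1$ for $p<1$, of order $n^{p-1}$ for $1<p<2$, and of order $n$ for $p>2$. A square-root PAC--Bayes bound can certify the rate $m^{-1/2}$ if and only if $\gamma_{1,2/3}$ is bounded. Finally, the optimal learner is private, which determines the price of concentrated privacy on every such space.

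\section{Related Work}

\textbf{Limits of Feedback Alignment.}
We take the cascade, the floor--ceiling viewpoint and the signal--residual split from \citet{cao}. \citet{ngam} study the same split in linear regression. \citet{mroueh} and \citet{paes} bound reward gain under a KL budget relative to a reference policy. That budget measures how far the policy moves, whereas ours measures how much it depends on sampling noise.

\textbf{Information Complexity of Learning.}
\citet{bassily} showed that learning thresholds can require unbounded mutual information. \citet{sz} introduced conditional mutual information (CMI), and \citet{hanneke} obtain the optimal order of its evaluated variant for realizable VC learning. Accuracy--information tradeoffs for specific convex problems appear in \citet{livni}, \citet{attias} and \citet{yueksel}. Like them, we use fingerprinting \citep{buv}. The case of equidistant policies is essentially the selection lower bound of \citet{su}. Our converse couples all scales of an arbitrary space in a single identity.

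\textbf{Chaining and Information.}
The functionals $\gamma_{\alpha,\beta}$ and the partition argument of Appendix~\ref{app:tree} are due to \citet{tal05,tal21}; see also \citet{mendel} on extracting trees from metric spaces. \citet{audibert}, \citet{aav} and \citet{chu} combine chaining with information measures, using a separate term at each scale. We instead ask how small the total information can be.

\textbf{Hierarchical Sampling and Privacy.}
Exponential weights on nested nets go back at least to \citet{cbl}, and \citet{aa} study multiscale Gibbs posteriors. Each step of our sampler is the exponential mechanism \citep{mt}, analyzed through its bounded range as in \citet{cesar}. \citet{blasiok} use chaining for private query release. \citet{ganesh} obtain nearly tight rates for private nonconvex learning in Euclidean space. We add an allocation of temperatures to cells and prove that it is optimal for every space.

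\section{Problem Setup}\label{sec:setup}

Throughout, $(\Theta,d)$ is a nonempty totally bounded metric space of policies. Unless we say otherwise, $\lesssim$ and $\asymp$ hide universal constants. Appendix~\ref{app:tools} states the standard results we use.

\subsection{Values, Reports, and Regret}

\begin{definition}[Feedback Law]
Fix a noise level $\sigma\ge1$. A \emph{feedback law} is the distribution of a random $\sigma$-Lipschitz function $Y:\Theta\to\mathbb R$ whose mean $u=\E Y$, the \emph{value function}, exists and is $1$-Lipschitz. A \emph{learner} maps i.i.d.\ reports $\D=(Y_1,\dots,Y_m)$ to a distribution $P_\D$ on $\Theta$ and outputs $\theta\sim P_\D$. It does not know the law. We write
\[
\Reg\triangleq\sup_\Theta u-\E\,u(\theta),\qquad \bar Y\triangleq\frac1m\sum_iY_i,\qquad n\triangleq\frac m{\sigma^2}.
\]
\end{definition}

\begin{remark}[Instances]\label{rem:instances}
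If an observable loss is $1$-Lipschitz in the policy, its negative on one labeled example is a report with $\sigma=1$. So $\sigma=1$ is distribution-free learning with Lipschitz losses.

For a two-stage channel, let the annotator form verdicts $H_c\in\{\pm1\}$ on features $f_c$ satisfying $\sum_c|f_c(t)-f_c(t')|\le d(t,t')$. Articulation flips each verdict with probability $(1-1/\sigma)/2$ and yields $z_c$. The debiased report is $Y=\sigma\sum_cz_cf_c$. The capacity per verdict satisfies $1/(2\sigma^2)\le C_{\rm art}\le1/\sigma^2$, so $n\asymp mC_{\rm art}$. The hard laws of Theorem~\ref{thm:floor} have this form.
\end{remark}

\subsection{Information Budgets}

\begin{definition}[Residual and Signal]
The \emph{residual} under a fixed feedback law is $I(\D;\theta)=\min_Q\E\,\KL(P_\D\|Q)$.

To define its conditional version, draw $m$ independent pairs of i.i.d.\ reports $\tilde Y$, and let fair signs $J\in\{\pm1\}^m$ select $\D$ from the pairs. Then $\CMI\triangleq I(\theta;J\mid\tilde Y)$. Note that $\CMI\le I(\theta;J,\tilde Y)=I(\D;\theta)$.

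A learner has \emph{signal at most $B$} if $I(U;\theta)\le B$ whenever the feedback law is drawn at random and $U$ is its value function.
\end{definition}

For $B\in[0,\infty]$ and $\rho\in(0,\infty]$, let $\mathcal E(m,B,\rho)$ be the infimum of the worst-case regret over learners with signal at most $B$ and residual at most $\rho$ under every law.

\subsection{Complexity of the Policy Space}

\begin{definition}[Chaining Functionals]
Let $N_k=2^{2^k}$, and let $T\subseteq\Theta$ be finite and nonempty. Successively finer partitions $(\mathcal A_k)_{k\ge0}$ of $T$ are \emph{admissible} if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le N_k$. With $A_k(t)$ the cell containing $t$, set
\[
\gamma_{\alpha,\beta}(T)\triangleq\inf_{(\mathcal A_k)}\ \max_{t\in T}\Big(\sum_{k\ge0}\big(2^{k/\alpha}\diam A_k(t)\big)^\beta\Big)^{1/\beta},
\qquad \gamma_2\triangleq\gamma_{2,1},\qquad\Gamma\triangleq\gamma_{1,2/3}.
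\]
Also set $r(T)\triangleq\sup_{t\in\Theta}d(t,T)$ and $\mathsf e(B)\triangleq\inf\{r(T):\log|T|\le B\}$.
\end{definition}

A set is $\delta$-separated if distinct points are at distance at least $\delta$. The largest size of such a subset of $\Theta$ is denoted $M(\delta)$.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

A single separable codebook tests the learner at one scale. We use a tree of codebooks, give each edge a hidden value, and show that any value the learner collects appears as correlation with the noise.

\subsection{Separated Trees and the Value--Path Link}

\begin{definition}[Separated Tree]
A \emph{separated tree} in $T$ is a finite rooted tree whose nodes $v$ carry nonempty sets $T_v\subseteq T$. Each internal node $v$ has $N_{k_v}$ children for some $k_v\ge0$. Their sets lie in $T_v$, the least distance $\delta_v$ between two of these sets is positive, and each has diameter at most $\delta_v/2$. We write $h_v=2^{k_v}$, so that $v$ has $2^{h_v}$ children.
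\end{definition}

A \emph{branch} is a path from the root to a leaf, and sums along it run over its internal nodes. The scales $\delta_v$ at least halve at each step down a branch.

\begin{lemma}[Tree Extraction]\label{lem:tree}
Let $(\alpha,\beta)$ be $(2,1)$ or $(1,2/3)$. Every finite $T$ with $|T|\ge2$ contains a separated tree in which every branch satisfies
$\sum_v(h_v^{1/\alpha}\delta_v)^\beta\gtrsim\gamma_{\alpha,\beta}(T)^\beta$.
\end{lemma}

This is a form of Talagrand's partition theorem, and Appendix~\ref{app:tree} proves it. The learner may output a policy outside the tree, so we extend the edges to all of $\Theta$. For a child $c$ of $v$, put
\[
w_c\triangleq\frac{\delta_v}{24},\qquad \phi_c(t)\triangleq\min\Big\{1,\Big(2-\frac{4\,d(t,T_c)}{\delta_v}\Big)_+\Big\}.
\]

\begin{lemma}[Value--Path Link]\label{lem:link}
\emph{(i)} Each $t\in\Theta$ determines a random downward path $\Pi$ from the root, possibly empty, with $\Prob(c\in\Pi)=\phi_c(t)$ for every non-root node $c$. If $t$ lies in the set of a leaf, $\Pi$ is the branch to that leaf.

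\emph{(ii)} For all $t,t'\in\Theta$, we have $\sum_cw_c|\phi_c(t)-\phi_c(t')|\le d(t,t')$.
\end{lemma}

\begin{proof}
If $\phi_c(t)>0$ and $v$ is the parent of $c$, then $d(t,T_c)<\delta_v/2$. Hence no sibling of $c$ is positive at $t$. If $v$ is not the root, then also $\phi_v(t)=1$, because scales halve. So the positive nodes form a downward chain, and all but the last have value $1$. Keep the last node with probability equal to its value. This proves (i).

For (ii), let $D=d(t,t')$. Each $w_c\phi_c$ is $\frac16$-Lipschitz. We bound $\sum_cw_c(\phi_c(t)-\phi_c(t'))_+$. Let $c_1$ be the first node in the chain of $t$ with a positive term, and let $c_2,c_3,\dots$ follow it in that chain. The terms of $c_1$ and $c_2$ are each at most $D/6$. Since $\phi_{c_1}(t')<1$, we have $\phi_{c_2}(t')=0$. If $c_3$ exists, then $\phi_{c_2}(t)=1$, so $w_{c_3}+w_{c_4}+\cdots\le w_{c_2}\le D/6$. The sum is thus at most $D/2$. Exchange $t$ and $t'$ and add.
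\end{proof}

\subsection{Fingerprinting Converse}

\begin{lemma}[Edge Prior]\label{lem:prior}
Let $h\ge1$ be an integer, and let $x$ have density $\pi\propto\exp(-hx^2/(2b^2))$ on $[-b,b]$.

\emph{(i)} The maximum of $2^h$ independent copies has mean at least $b/70$.

\emph{(ii)} There is a function $0\le\tau\le b^2/h$ with $\E[xg(x)]=\E[\tau(x)g'(x)]$ for every polynomial $g$.
\end{lemma}

\begin{proof}
We have $\Prob(x\ge b/2)\ge e^{-h/2}/4\ge2^{-h}/4$. So with probability at least $(1-e^{-1/8})/2$, the first copy is nonpositive and another is at least $b/2$. By symmetry, the expected maximum is half the expected range. It is therefore at least $b(1-e^{-1/8})/8\ge b/70$.

For (ii), take $\tau(x)=(b^2/h)(1-\pi(b)/\pi(x))$. Then $(\tau\pi)'=-x\pi$ and $\tau(\pm b)=0$. Integrate by parts.
\end{proof}

\begin{theorem}[Residual Floor]\label{thm:floor}
If a learner has $\CMI\le\rho$ under every feedback law, then $\Reg\gtrsim\Phi(n,\rho)$ under some feedback law.
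\end{theorem}

\begin{proof}
Assume $\varepsilon\triangleq\Phi(n,\rho)/4>0$, and let $T$ be a maximal $\varepsilon$-separated set. Since $r(T)\le\varepsilon$, one of the following holds:
\[
\text{(A)}\quad\gamma_2(T)>\varepsilon\sqrt n;\qquad\qquad
\text{(B)}\quad\gamma_2(T)\le\varepsilon\sqrt n\ \text{ and }\ \Gamma(T)\ge\varepsilon\sqrt{n\rho}.
\]
Apply Lemma~\ref{lem:tree} with $(\alpha,\beta)=(2,1)$ in case (A) and $(1,2/3)$ in case (B). Let $\psi_v=(h_v^{1/\alpha}\delta_v)^\beta$, and let $G$ be the least sum of $\psi_v$ along a branch. Writing $v'\prec v$ for a strict ancestor, define
\[
p_v\triangleq\frac1G\min\Big\{\psi_v,\Big(G-\sum_{v'\prec v}\psi_{v'}\Big)_+\Big\}.
\]
Then $p_v\le\psi_v/G$, and the $p_v$ sum to $1$ along each branch. If $p_v>0$, then $p_{v'}=\psi_{v'}/G$ for all $v'\prec v$.

For a child $c$ of $v$, let $H_c=\sum_{v'\preceq v}h_{v'}$. A uniformly random descent visits $c$ with probability $2^{-H_c}$, and $H_c$ is at least the depth of $c$. Summing over depths gives
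\begin{equation}\label{eq:kraft}
\sum_c4^{-H_c}\le1.
\end{equation}

\emph{Step 1: the hard laws.}
Fix $0<R\le\varepsilon/48$. For each child $c$ of each $v$, independently draw $x_c$ from Lemma~\ref{lem:prior} with $h=h_v$ and $b=Rp_v/(\sigma w_c)$. Take $x_c=0$ if $p_v=0$. Since $\delta_v\ge\varepsilon$, we have $|x_c|\le1/(2\sigma)$. Given $x$, let the $z_{ic}\in\{\pm1\}$ be independent with mean $x_c$, and put
\[
Y_i=\sigma\sum_cw_cz_{ic}\phi_c,\qquad u=\sigma\sum_cw_cx_c\phi_c.
\]
By Lemma~\ref{lem:link}(ii), this is a feedback law.

Descend the tree, always choosing the child with the largest $x_c$. Conditionally on reaching $v$, the expected gain there is at least $Rp_v/70$. By Lemma~\ref{lem:link}(i), some policy collects the total gain. Hence
\begin{equation}\label{eq:oracle}
\E\sup u\ge R/70.
\end{equation}

\emph{Step 2: collected value equals correlation with noise.}
Round the learner's output to a path $\Pi$ by Lemma~\ref{lem:link}(i), and let $\xi_c=\sum_i(z_{ic}-x_c)$. The probability $\Prob(c\in\Pi\mid x)$ is a polynomial in $x_c$. Differentiating the likelihood $\prod_i(1+z_{ic}x_c)/2$ shows that its derivative is $\E[\mathbf 1\{c\in\Pi\}\xi_c\mid x]/(1-x_c^2)$. Lemma~\ref{lem:prior}(ii) now gives
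\begin{equation}\label{eq:identity}
\E\,u(\theta)=\E\sum_{c\in\Pi}a_c\xi_c,\qquad
0\le a_c\triangleq\frac{\sigma w_c\tau_c(x_c)}{1-x_c^2}\le\bar a_v\triangleq\frac{32R^2p_v^2}{\sigma\delta_vh_v}.
\end{equation}
Here $v$ is the parent of $c$, and $a_c=0$ if $p_v=0$. We show that $\E\,u(\theta)\lesssim R^2/\varepsilon$ in both cases.

\emph{Step 3: case (A).}
Let $Z=\max_c(\xi_c)_+/\sqrt{mH_c}$. For $s\ge2$, Hoeffding's inequality and \eqref{eq:kraft} give
\[
\Prob(Z>s)\le\sum_ce^{-s^2H_c/2}\le e^{2-s^2/2}.
\]
Thus $\E Z\le3$. By \eqref{eq:identity},
\[
\E\,u(\theta)\le3\sqrt m\ \max_{\text{branches}}\ \sum_v\sum_{v'\preceq v}\bar a_v\sqrt{h_{v'}}.
\]
Put $K=32R^2/(\sigma G)$, and recall that $p_v\le\delta_v\sqrt{h_v}/G$. The term with $v'=v$ is at most $Kp_v$. If $v'\prec v$ and $p_v>0$, then
\[
\bar a_v\sqrt{h_{v'}}\le K\delta_v\sqrt{h_{v'}}/G=Kp_{v'}\,\delta_v/\delta_{v'}.
\]
Because scales halve, the double sum is at most $2K$. Since $G\gtrsim\gamma_2(T)>\varepsilon\sqrt n$, we obtain $\E\,u(\theta)\le192R^2\sqrt n/G\lesssim R^2/\varepsilon$.

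\emph{Step 4: case (B).}
Now $p_v^3\le(\delta_vh_v)^2/G^3$, so along every branch
\begin{equation}\label{eq:energy}
\sum_v\bar a_v^2\le A^2\sum_vp_v=A^2,\qquad A\triangleq\frac{32R^2}{\sigma G^{3/2}}.
\end{equation}
Fact (F1) of Appendix~\ref{app:tools} gives $h_v\le2\gamma_2(T)^2/\delta_v^2\le2n\varepsilon^2/\delta_v^2$. The scales are at least $\varepsilon$ and halve along a branch, so $H_c\le3n\le3m$ for every $c$.

Condition on $x$. For a path $P$, let $F_P(z_i)=\sum_{c\in P}a_c(z_{ic}-x_c)$. For fixed $P$ this variable is sub-Gaussian with variance proxy $A^2$, by \eqref{eq:energy}. Therefore
\[
\E\exp\Big(\sum_iF_P(z_i)^2/(4A^2)\Big)\le2^{m/2}.
\]
Give weight $q_P=4^{-H_c}/2$ to the path ending at $c$, and weight $1/2$ to the empty path. By \eqref{eq:kraft} the weights sum to at most $1$. Jensen's inequality yields
\[
\E\Big[\sum_i\frac{F_\Pi(z_i)^2}{4A^2}+\log q_\Pi\Big]\le\log\sum_Pq_P2^{m/2}\le\frac m2\log2.
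\]
Since $H_c\le3m$, it follows that $\E\sum_iF_\Pi(z_i)^2\le21mA^2$.

Realize the sample by selection from pairs. Let $z_i'$ be the unselected member of pair $i$, and put $W_i=F_\Pi(z_i)-F_\Pi(z_i')$. The unselected members are independent of $\Pi$ and of the training sample. Hence
\[
\E\sum_iW_i=\E\sum_{c\in\Pi}a_c\xi_c,\qquad \E\sum_iW_i^2\le22mA^2.
\]
Fix the pairs and a path. Changing $J_i$ then only changes the sign of $W_i$. So the average of $\exp(s\sum_iW_i-\frac{s^2}2\sum_iW_i^2)$ over uniform $J$ is at most $1$, for every $s>0$. The Donsker--Varadhan inequality and data processing give
\[
s\,\E\sum_iW_i-\frac{s^2}2\,\E\sum_iW_i^2\le I(\Pi;J\mid\text{pairs})\le\CMI\le\rho.
\]
Conditioning on the pairs of verdicts or on the pairs of reports gives the same information, because the learner sees only reports. Optimizing $s$ yields $\E\sum_iW_i\le7A\sqrt{m\rho}$. Now average over $x$. As $G^{3/2}\gtrsim\Gamma(T)\ge\varepsilon\sqrt{n\rho}$, we again have $\E\,u(\theta)\lesssim R^2/\varepsilon$.

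\emph{Step 5: conclusion.}
Take $R$ to be a sufficiently small universal multiple of $\varepsilon$. Then $\E\,u(\theta)\le R/140$. By \eqref{eq:oracle}, the regret averaged over $x$ is at least $R/140$, so some $x$ has at least this regret.
\end{proof}

\subsection{The Signal Wall}

\begin{proposition}[Fano Wall]\label{prop:wall}
A learner with signal at most $B$ has worst-case regret at least $\mathsf e(2B+2)/4$.
\end{proposition}

\begin{proof}
This is the usual packing argument, as in \citet{cao}. Let $0<\varepsilon<\mathsf e(2B+2)$. A maximal $\varepsilon$-separated set $\{t_1,\dots,t_M\}$ has $\log M>2B+2$. Choose $j$ uniformly and let every report equal $u_j=(\varepsilon/2-d(\cdot,t_j))_+$. These functions are positive on disjoint sets. By Fano's inequality, $u_j(\theta)=0$ with probability at least $1-(B+\log2)/\log M\ge1/2$. The average regret is thus at least $\varepsilon/4$.
\end{proof}

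\section{PAC--Bayes Upper Bounds}\label{sec:upper}

We now construct a posterior whose expected KL term is at most $\rho$ and whose regret meets the floor.

\subsection{A Hierarchical Gibbs Posterior}

Fix a finite $T$ with $|T|\ge2$ and a budget $\rho<\infty$. Choose an admissible sequence attaining $\Gamma(T)$ and ending in singletons, and put $G=\Gamma(T)^{2/3}$. For a cell $A\in\mathcal A_k$ of diameter $\Delta_A>0$, define
\[
\lambda_A\triangleq\sqrt{\frac{n\rho}G}\ \frac{2^{k/3}}{\Delta_A^{2/3}}.
\]
Along the chain of non-singleton cells containing any fixed point,
\begin{equation}\label{eq:allocation}
\sum_k\lambda_{A_k}^2\Delta_{A_k}^2\le n\rho,\qquad\qquad
\sum_k\frac{2^k}{\lambda_{A_k}}\le\frac{\Gamma(T)}{\sqrt{n\rho}}.
\end{equation}
Indeed, both sums are multiples of $\sum_k(2^k\Delta_{A_k})^{2/3}\le G$.

\begin{definition}[Hierarchical Gibbs Posterior]\label{def:gibbs}
Let $V(A)=\max_{t\in A}\bar Y(t)$. Start at $A_0=T$. From $A_k$, move to a cell $A_{k+1}\in\mathcal A_{k+1}$ inside it with probability proportional to $\exp(\lambda_{A_k}V(A_{k+1}))$. On reaching a singleton, output its element.
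\end{definition}

\subsection{KL Control and Regret}

A learner is $\kappa$-zCDP \citep{bs} if, for all $\D,\D'$ differing in one report and all $s>0$,
\[
\E_{\theta\sim P_\D}\Big(\frac{dP_\D}{dP_{\D'}}(\theta)\Big)^s\le e^{s(1+s)\kappa}.
\]
Letting $s\to0$ gives $\KL(P_\D\|P_{\D'})\le\kappa$. Independence of the reports and convexity of KL then give
\begin{equation}\label{eq:zcdp}
I(\D;\theta)\le\sum_iI(Y_i;\theta\mid Y_{-i})\le m\kappa.
\end{equation}

\begin{theorem}[Residual Ceiling]\label{thm:ceiling}
The posterior of Definition~\ref{def:gibbs} is $\rho/(2m)$-zCDP, so its residual is at most $\rho/2$. For every dataset,
\begin{equation}\label{eq:opt}
\max_T\bar Y-\E_{\theta\sim P_\D}\bar Y(\theta)\le\frac{2\,\Gamma(T)}{\sqrt{n\rho}}.
\end{equation}
Under every feedback law, $\Reg\lesssim r(T)+\gamma_2(T)/\sqrt n+\Gamma(T)/\sqrt{n\rho}$.
\end{theorem}

\begin{proof}
Replacing one report changes $\bar Y$ by a $(2\sigma/m)$-Lipschitz function. The resulting changes of $V$ on the subcells of $A_k$ lie in an interval of length $2\sigma\Delta_{A_k}/m$. So, given $A_k$, the log-likelihood ratio $L_k$ of step $k$ lies in an interval of length $\eta_k=2\sigma\lambda_{A_k}\Delta_{A_k}/m$.

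Since $\E[e^{-L_k}\mid A_k]=1$, Hoeffding's lemma gives $\E[L_k\mid A_k]\le\eta_k^2/8$. A second application gives
\[
\E[e^{sL_k}\mid A_k]\le e^{s(1+s)\eta_k^2/8}.
\]
Iterating, $\E\exp\sum_k\big(sL_k-s(1+s)\eta_k^2/8\big)\le1$. By \eqref{eq:allocation}, $\sum_k\eta_k^2/8\le\rho/(2m)$ on every chain. This proves the privacy claim, and \eqref{eq:zcdp} bounds the residual.

A Gibbs choice among $N$ scores at inverse temperature $\lambda$ has mean within $(\log N)/\lambda$ of their maximum. Thus $\E[V(A_k)-V(A_{k+1})\mid A_k]\le2^{k+1}/\lambda_{A_k}$. Summing and using \eqref{eq:allocation} proves \eqref{eq:opt}.

Finally, $\sup u\le r(T)+\max_Tu\le r(T)+\E\max_T\bar Y$. Hence
\[
\Reg\le r(T)+\frac{2\,\Gamma(T)}{\sqrt{n\rho}}+\E\max_T(\bar Y-u).
\]
By Hoeffding's lemma, the centered process $\bar Y-u$ has sub-Gaussian increments with variance proxy $d(t,t')^2/n$. Generic chaining bounds the last term by a universal multiple of $\gamma_2(T)/\sqrt n$.
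\end{proof}

\section{The Alignment Performance Interval}\label{sec:interval}

\subsection{Matching Bounds}

\begin{theorem}[Main Theorem]\label{thm:main}
For every totally bounded $(\Theta,d)$ and all $m\ge1$, $\sigma\ge1$, $B\in[0,\infty]$ and $\rho\in(0,\infty]$,
\[
\mathsf e(2B+2)+\Phi(n,\rho)\ \lesssim\ \mathcal E(m,B,\rho)\ \lesssim\ \mathsf e(B)+\Phi(n,\rho).
\]
In particular, $\mathcal E(m,\infty,\rho)\asymp\Phi(n,\rho)$. The same bounds hold if $\rho$ constrains only the CMI.
\end{theorem}

\begin{proof}
The lower bound combines Theorem~\ref{thm:floor} and Proposition~\ref{prop:wall}. For the upper bound, apply Theorem~\ref{thm:ceiling} to a nearly optimal $T$. If $|T|=1$ or $\rho=\infty$, simply maximize $\bar Y$ on $T$. Then move the output to a nearest point of a fixed finite set $T'$ with $\log|T'|\le B$. This adds at most $r(T')$ to the regret, limits the signal to $B$, and does not increase the residual.
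\end{proof}

\begin{remark}[The Exponent $2/3$]
Spending $\rho_k$ nats at level $k$ costs about $2^k\Delta_k/\sqrt{n\rho_k}$ in regret. Both costs add over levels, so the best allocation is $\rho_k\propto(2^k\Delta_k)^{2/3}$. Theorem~\ref{thm:floor} shows that no learner can save more than a constant factor by sharing information between levels.
\end{remark}

\subsection{A Fixed Gaussian Channel}

Theorem~\ref{thm:main} takes the worst feedback law. For every individual Gaussian channel, the corresponding formula holds up to a doubly logarithmic factor. This is the Gaussian selection model of \citet{russo}.

\begin{theorem}[Fixed Channel]\label{thm:gauss}
Let $2\le|\Theta|<\infty$, and let $X$ be a centered Gaussian process with $\E(X_t-X_{t'})^2=d(t,t')^2$. Reports are independent copies of $u+X$, where $u\in\mathbb R^\Theta$ is arbitrary. Let $\mathcal E_X$ be the minimax regret among learners with residual at most $\rho$ for all $u$. With $\Gamma_0\triangleq\max_\delta\delta\log M(\delta)$,
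\[
\frac{\gamma_2(\Theta)}{\sqrt m}+\frac{\Gamma_0}{\sqrt{m\rho}}\ \lesssim\ \mathcal E_X\ \lesssim\ \frac{\gamma_2(\Theta)}{\sqrt m}+\frac{\Gamma(\Theta)}{\sqrt{m\rho}},
\qquad \Gamma(\Theta)\le8\,\Gamma_0\,(1+\log_2\log_2|\Theta|)^{3/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\subsection{Limitations}

The model fixes the noise in each verdict and the total signal, but not the number of verdicts in a report. Narrower families, such as convex losses, can have smaller regret. The sampler needs maxima over cells and need not be efficient. We do not determine whether the doubly logarithmic gap in Theorem~\ref{thm:gauss} can be removed. Finally, reports are unbiased, so the results concern overfitting to random error. They do not model systematic annotator bias.

\section{Implications for Alignment Design}\label{sec:implications}

\subsection{Implication I: When Accuracy Forces Channel Overfitting}

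\begin{corollary}[Three Regimes]\label{cor:regimes}
Suppose $\log M(\delta)\asymp\delta^{-p}$ as $\delta\to0$, where $p>0$ and $p\notin\{1,2\}$. For $n\ge1$ and $n\rho\ge1$, with constants depending on the space,
\[
\mathcal E(m,\infty,\rho)\asymp n^{-1/\max\{2,p\}}+(n\rho)^{-1/\max\{2,2p\}}.
\]
The residual necessary and sufficient for the unconstrained minimax rate is therefore of order
\[
1\quad(p<1),\qquad\qquad n^{p-1}\quad(1<p<2),\qquad\qquad n\quad(p>2).
\]
\end{corollary}

\begin{proof}
Let $T$ be a maximal $\varepsilon$-separated set. Fact (F2) gives cells of diameter $\lesssim2^{-k/p}$, and we may use singletons once $2^k\gtrsim\varepsilon^{-p}$. Hence $\gamma_2(T)\lesssim1+\varepsilon^{1-p/2}$ and $\Gamma(T)\lesssim1+\varepsilon^{1-p}$.

Conversely, let $T$ be any finite set for which $r(T)=\varepsilon$ is small. It has diameter $\gtrsim1$ and contains $M(3\varepsilon)$ points that are $\varepsilon$-separated. Fact (F1) gives both reverse inequalities. Now minimize over $\varepsilon$ in \eqref{eq:phi}.
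\end{proof}

The mechanism suggested by \citet{cao} thus has a geometric threshold. For $p<1$, a learner can reach the statistical limit while absorbing a bounded amount of noise. For $p>2$, reaching that limit requires, in the worst case, a constant amount of noise per effective report.

\subsection{Implication II: What a PAC--Bayes Ceiling Can Certify}

Let $\sigma=1$ and $\diam\Theta\le1$, so that each report has range at most $1$. Let $K$ denote either $\CMI$ or $I(\D;\theta)$. The latter is the expected KL term under the best prior for the law. The generalization bound of \citet{sz} and the inequality $\sup u\le\E\sup\bar Y$ give
\[
\Reg\le\mathrm{Cert}\triangleq\E\big[\sup\bar Y-\bar Y(\theta)\big]+\sqrt{2K/m}.
\]

\begin{corollary}[Best Certificate]
For either choice of $K$,
\[
\inf_{\text{learners}}\ \sup_{\text{laws}}\ \mathrm{Cert}\ \asymp\ \inf_T\Big\{r(T)+\sqrt{\Gamma(T)/m}\Big\}.
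\]
This is $O(m^{-1/2})$ if and only if $\sup_T\Gamma(T)<\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ceiling} with $\rho=\Gamma(T)$ gives $\mathrm{Cert}\le r(T)+3\sqrt{\Gamma(T)/m}$. For a singleton $T$, use the constant learner.

Conversely, suppose $\mathrm{Cert}\le\eta$ under all laws. Then $\Reg\le\eta$ and $\CMI\le m\eta^2/2$. By Theorem~\ref{thm:floor}, some $T$ has $r(T)\lesssim\eta$ and $\Gamma(T)\lesssim m\eta^2$.

If $\Gamma$ is bounded, taking $r(T)\le m^{-1/2}$ gives the stated rate. If the rate holds, there are sets $T_m$ with $r(T_m)\to0$ and bounded $\Gamma(T_m)$. For any fixed finite $T$, the nearest-point map into $T_m$ eventually distorts distances by a factor of at most $2$. Then $\Gamma(T)\le2\Gamma(T_m)$.
\end{proof}

For entropy exponent $p>1$, the best certificate is of order $m^{-1/(1+p)}$. This is polynomially worse than the minimax regret, and no choice of prior or posterior repairs it. Chained bounds, which use several information terms, are not subject to this limit.

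\subsection{Implication III: Residual Control Through Privacy}

\begin{corollary}[Optimal Private Rate]
Among $\kappa$-zCDP learners, the minimax regret is of order
\[
\inf_T\Big\{r(T)+\frac{\sigma\,\gamma_2(T)}{\sqrt m}+\frac{\sigma\,\Gamma(T)}{m\sqrt\kappa}\Big\}.
\]
\end{corollary}

\begin{proof}
The expression equals $\Phi(n,m\kappa)$. For the lower bound, use \eqref{eq:zcdp} and Theorem~\ref{thm:floor}. For the upper bound, use Theorem~\ref{thm:ceiling} with $\rho=2m\kappa$.
\end{proof}

The residual depends on an unknown law, whereas privacy is a property of the algorithm alone. Enforcing a residual budget through privacy costs only a constant factor in minimax regret.

\section{Conclusion}

For Lipschitz feedback on any totally bounded policy space, the floor and the ceiling meet up to universal constants, with a constant-factor slack in the signal budget. The signal budget sets a covering radius, the sample size acts through $\gamma_2$, and the residual budget acts through $\gamma_{1,2/3}$. The last functional also governs square-root PAC--Bayes certificates and concentrated privacy. Two problems remain: a constant-factor formula for each fixed Gaussian channel, and the corresponding law for adaptively chosen questions with a bit limit on every report.

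\appendix

\section{Notation and Standard Tools}\label{app:tools}

Logarithms are natural unless a base is shown. A centered variable $W$ is sub-Gaussian with variance proxy $s^2$ if $\E e^{\lambda W}\le e^{\lambda^2s^2/2}$ for all $\lambda$. In that case $\E e^{W^2/(4s^2)}\le\sqrt2$. We use the following results; see \citet{blm} and \citet{tal21} for the first four.

\begin{itemize}
\item \emph{Hoeffding's lemma.} A centered variable with values in an interval of length $\eta$ has variance proxy $\eta^2/4$.
\item \emph{Donsker--Varadhan.} $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$.
\item \emph{Generic chaining and majorizing measures.} If a centered process on a finite set $T$ has increments with variance proxy $d(t,t')^2$, then $\E\max_TX\lesssim\gamma_2(T)$. If it is Gaussian with $\E(X_t-X_{t'})^2=d(t,t')^2$, then also $\E\max_TX\gtrsim\gamma_2(T)$.
\item \emph{Gaussian log-Sobolev inequality.} For bounded, positive, locally Lipschitz $f$ and standard Gaussian measure, $\E f\log(f/\E f)\le\frac12\E f\|\nabla\log f\|^2$.
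\item \emph{Selection bias} \citep{russo}. If each centered $X_t$ has variance proxy $s^2$, then $\E X_\theta\le s\sqrt{2I(X;\theta)}$.
\item \emph{CMI generalization} \citep{sz}. For losses in $[0,1]$, the expected generalization gap is at most $\sqrt{2\,\CMI/m}$.
\end{itemize}

Two facts follow directly from the definition of the functionals.

\textbf{(F1)} If $T$ contains $M\ge2$ points that are $\delta$-separated, then $\gamma_2(T)\gtrsim\delta\sqrt{\log M}$ and $\Gamma(T)\gtrsim\delta\log M$. If $M=N_k$, then $\gamma_2(T)^2\ge2^{k-1}\delta^2$. Indeed, every partition with fewer than $M$ cells has a cell of diameter at least $\delta$.

\textbf{(F2)} Suppose that, for each $k$, the set $T$ has a partition into at most $N_k$ sets of diameter at most $\delta_k$. Then it has an admissible sequence with $\diam A_{k+1}(t)\le\delta_k$. Indeed, take common refinements and use $N_0\cdots N_k\le N_{k+1}$.

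\section{Tree Extraction}\label{app:tree}

\paragraph{Proof of Lemma~\ref{lem:tree}.}
We follow the partition scheme of \citet{tal21}. Put $\psi_k(\delta)=(2^{k/\alpha}\delta)^\beta$. For nonempty $A\subseteq T$, let $F(A)$ be the maximum, over separated trees in $A$, of the least branch sum of $\psi_{k_v}(\delta_v)$. There are finitely many such trees. The function $F$ is nonnegative and increasing. Two singleton children show that $F(T)\ge\psi_0(\diam T)$.

Suppose $A_1,\dots,A_{N_k}\subseteq A$ are nonempty, have mutual distances at least $\delta$, and have diameters at most $\delta/2$. Joining their optimal trees gives
\begin{equation}\label{eq:growth}
F(A)\ge\psi_k(\delta)+\min_iF(A_i).
\end{equation}
It suffices to prove $\gamma_{\alpha,\beta}(T)^\beta\lesssim F(T)$.

\emph{Construction.}
Each cell $A$ will carry a label $\ell>0$ with $\diam A\le2\ell$. The cell $T\in\mathcal A_0$ has label $\diam T$. Given $A\in\mathcal A_k$ with label $\ell$, call $t\in A$ \emph{heavy} if
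\[
F\big(\{t'\in A:d(t,t')\le\ell/128\}\big)>F(A)-\psi_k(\ell/32),
\]
and \emph{light} otherwise. There cannot be $N_k$ heavy points at mutual distances above $\ell/16$. Their displayed neighborhoods would be at least $\ell/32$ apart and have diameter at most $\ell/64$, contradicting \eqref{eq:growth}.

So the heavy points split into at most $N_k-1$ cells, each inside a ball of radius $\ell/16$. Give these cells label $\ell/16$. The light points, if any, form one more cell with label $\ell$. The resulting sequence is admissible, since $|\mathcal A_{k+1}|\le N_k|\mathcal A_k|$.

\emph{Summation.}
Fix $t$. Let $\ell_k$ be the label of $A_k(t)$, and put $y_k=\psi_k(\ell_k)$. Call step $k$ heavy or light according to the status of $t$. A light step multiplies $y_k$ by $2^{\beta/\alpha}\in[\sqrt2,2]$. A heavy step multiplies it by $2^{\beta/\alpha}16^{-\beta}\le1/4$. A light step requires $32^{-\beta}y_k\le F(T)$, so every run of light steps is finite.

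Let $k_1<k_2<\cdots$ be the heavy steps. Put $f_0=F(T)$ and $f_i=F(A_{k_i+1}(t))$, a nonincreasing sequence. Suppose step $k=k_i-1$ is light. The cell $A_{k_{i+1}+1}(t)$ has label $\ell_k/256$, so it lies within distance $\ell_k/128$ of $t$. Lightness then gives
\[
32^{-\beta}y_k\le F(A_k(t))-f_{i+1}\le f_{i-1}-f_{i+1}.
\]
By telescoping, the last terms of all light runs sum to at most $64F(T)$.

The sum over a light run is at most a constant times its last term. The sum over a heavy run is at most a constant times its first term. That first term is either $y_0$ or at most twice the last term of the preceding light run. Hence $\sum_ky_k\lesssim y_0+F(T)\lesssim F(T)$. Since $\diam A_k(t)\le2\ell_k$, the lemma follows. \qed

\section{Fixed Gaussian Channel Details}\label{app:gauss}

Write $X_t=\langle g,e_t\rangle$, where $g$ is standard Gaussian and $\|e_t-e_{t'}\|=d(t,t')$. Report $i$ uses an independent copy $g_i$. From now on let $g=m^{-1/2}\sum_ig_i$, so that $\bar Y(t)=u(t)+\langle g,e_t\rangle/\sqrt m$.

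\paragraph{Upper bound.}
If $\rho=\infty$, maximize $\bar Y$. Otherwise use Definition~\ref{def:gibbs} with $T=\Theta$ and $n=m$. The regret bound follows from \eqref{eq:opt}, which holds for arbitrary scores, and generic chaining.

Let $p_g(t)$ be the output probability. Summing the log-Sobolev inequality over $t$ gives
\[
I(\D;\theta)\le\tfrac12\E\|\nabla_g\log p_g(\theta)\|^2.
\]
For almost every $g$, each $\nabla V(A)$ equals $e_t/\sqrt m$ for some $t\in A$, and
\[
\nabla_g\log p_g(\theta)=\sum_k\lambda_{A_k}\big(\nabla V(A_{k+1})-\E[\nabla V(A_{k+1})\mid A_k,g]\big).
\]
Given $g$, the summands are martingale differences of norm at most $\lambda_{A_k}\Delta_{A_k}/\sqrt m$. Their orthogonality and \eqref{eq:allocation} give $I(\D;\theta)\le\rho/2$.

\paragraph{Lower bound.}
Fix $A\subseteq\Theta$ with $|A|\ge2$, a point $t_0\in A$, and $s>0$. Let $\omega=\E\max_AX$. Draw an independent standard Gaussian $g'$ and set
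\[
u(t)=s\langle g',e_t\rangle-L\,\mathbf 1\{t\notin A\}.
\]
Let $\theta'=\theta$ if $\theta\in A$, and $\theta'=t_0$ otherwise. Then $\E\sup u\ge s\omega$. Moreover, $\E\,u(\theta)\le\E\,u(\theta')+o(1)$ as $L\to\infty$, because $\E\max_{t\notin A}(u(t)-u(t_0))_+\to0$.

The Gaussian vector $g'-s\sqrt m\,g$ is uncorrelated with every $sg'+g_i$. It is therefore independent of the reports, and hence of $\theta'$. Using the selection-bias bound conditionally on $g'$, we get
\[
\E\,u(\theta')=s^2\sqrt m\,\E\langle g,e_{\theta'}-e_{t_0}\rangle\le s^2\sqrt m\,b,\qquad
b\triangleq\min\{\omega,\sqrt{2\rho}\,\diam A\}.
\]
Let $L\to\infty$ and optimize $s$. This gives $\mathcal E_X\ge\omega^2/(4b\sqrt m)$. The choice $A=\Theta$ yields the $\gamma_2$ term by the majorizing measure theorem.

For the other term, let $\delta$ attain $\Gamma_0$. A maximal $2\delta$-separated set has at most $e^{\Gamma_0/(2\delta)}$ points, and its $2\delta$-balls cover $\Theta$. One such ball therefore contains a $\delta$-separated set $A$ with $\log|A|\ge\Gamma_0/(2\delta)$. By (F1) and the majorizing measure theorem, $\omega^2/\diam A\gtrsim\delta\log|A|\gtrsim\Gamma_0$.

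\paragraph{Comparison of the functionals.}
We have $M(2^{1-k}\Gamma_0)\le N_k$ and $\diam\Theta\le2\Gamma_0$. By (F2), some admissible sequence has $2^k\diam A_k(t)\le8\Gamma_0$ for all $k$ and $t$. We may use singletons once $k\ge1$ and $N_k\ge|\Theta|$. At most $1+\log_2\log_2|\Theta|$ terms remain, which proves the last claim of Theorem~\ref{thm:gauss}. \qed

\end{document}
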